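# Universal Trials for Linear Bandits and Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large one trial must be for its data to replace every other trial. Call an $N$-round trial *universal for $T$ rounds* if, for every adaptive $T$-round algorithm chosen independently of the data, the data can be converted into a transcript of that algorithm, up to a small constant error in total variation. For $d$-dimensional linear bandits with Gaussian noise, the Kiefer–Wolfowitz theorem puts the ratio $N/T$ at order $d$.

We show that Bernoulli rewards change the answer. In the worst case over sets of at most $K$ arms, where $d\ge3$ and $K\ge d^2$, the optimal size is
$$N=\Theta\big(dT\min\{T,\sqrt d,\sqrt{\log K}\}\big).$$
For many arms and long horizons, the ratio is therefore of order $d^{3/2}$. The upper bound $O(d^{3/2}T)$ holds for any finite outcome set whose probabilities are linear in $d$ parameters.

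We also treat finite linear mixture MDPs of horizon $H$, explored online. Here $\widetilde O(d^{2-2^{-H}}T)$ episodes suffice. For $H\ge3$ and large $d$, $\Omega(d^{2-2(4/5)^{H-2}}T)$ episodes can be necessary. Along the way, we learn the trajectory laws of all policies simultaneously, with squared Hellinger error $\widetilde O(d^2/N)$.

## 1 Introduction

A drug trial affects two groups of people. The first consists of the enrolled patients, and Nash regret [BKMS23, SPB23] measures how fairly they are treated. The second consists of everyone who later relies on the data. One such agent wants the best drug from a restricted list. Another wants to know whether a particular drug ever works. A third wants to try out a new allocation algorithm. Each would have designed the trial differently. How much can a single trial promise to all of them?

We consider the following promise: whatever an agent could have done with a private adaptive trial of $T$ rounds, she can do with the public data from $N$ rounds. We call $N/T$ the *price* of the public trial. Its inverse is the share of the trial that each agent is guaranteed.

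For Gaussian linear bandits, classical design theory settles the matter. Once $N\ge d^2$, rounding the Kiefer–Wolfowitz design [KW60] gives predictions of variance $O(d/N)$ at every arm. Running any algorithm against these predictions gives price $O(d)$, and $d$ unrelated arms force price $\Omega(d)$.

With Bernoulli rewards, additive accuracy is not enough. A private trial can tell a mean of $0$ from a mean of order $1/T$, so the public trial needs errors that shrink with the mean. Sawarni, Pal and Barman [SPB23] proposed confidence bounds of exactly this form. Combined with the Kiefer–Wolfowitz design, their tail bounds would separate mean $0$ from mean $Cd/N$ at any arm, for a constant $C$. This again suggests price $d$.

However, the proofs of those tail bounds (Lemmas 5 and 9 in their supplement) apply $(1+\delta)^a\le1+a\delta$ to least squares weights $a$ that can be negative, and the inequality fails there. Our lower bound shows that no estimator and no adaptive design can repair this. The true price is of order $d^{3/2}$. We make no claim against the regret bounds of [SPB23].

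### 1.1 Our Contributions and Techniques

The table lists the number of rounds needed at total variation error $1/20$. Lower bounds are worst case over models. The notation $\widetilde O$ hides factors polylogarithmic in $d$, $H$ and the number of rounds.

| Model | Sufficient | Necessary |
|---|---|---|
| Bernoulli linear bandit, at most $K$ arms ($d\ge3$, $K\ge d^2$) | $O(dT\min\{T,\sqrt d,\sqrt{\log K}\})$ | same order |
| Linear probabilities on any finite outcome set | $O(d^{3/2}T)$ | same order, for $T\ge\sqrt d$ and $d\ge 4$ |
| Finite linear mixture MDP | $\widetilde O(d^{2-2^{-H}}T)$ | $\Omega(d^{2-2(4/5)^{H-2}}T)$, for $H\ge3$ and large $d$ |

The upper bounds need no lower bound on any probability. In MDPs, the exponent of $d$ stays below $2$ for each fixed horizon and approaches $2$ geometrically. We do not determine the exact base of this convergence.

The exponent $3/2$ is a geometric mean. To choose a design, the trial must bound the noise level of all arms at once, and this is possible only down to a floor of $d^2/N$. Estimating one given arm then has leverage $d/N$. At an arm of mean zero, the resulting error is
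$$\sqrt{(d^2/N)(d/N)}=d^{3/2}/N.$$
The lower bound uses two independent hidden vectors. One hides the location of the low-noise arms, and the other hides the question that will be asked.

In an MDP, the trial must also reach the transitions that it wants to measure. We show that each step of navigation turns a budget $G$ into roughly $G+d\sqrt G$. Starting from $d^{3/2}$, this gives $d^{2-2^{-H}}$.

### 1.2 Other Related Work

*Comparison of experiments.* Universality is a bound on the deficiency of Blackwell and Le Cam [Bla53, LeC64], required against all adaptive experiments. The replay method [LCLW11] achieves it for $K$ unrelated arms at price about $K$.

*Design with unknown variances.* Locally optimal designs [Che53] assume that the parameter is known. Their sequential versions are usually analyzed asymptotically at an interior parameter [LZ24], or pay a burn-in polynomial in the ratio of variances [WFV+23]. Zooming in on small probabilities in stages also appears in adaptive quantum tomography [CHL+23, FO24].

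*Linear mixture MDPs.* Reward-free exploration with additive value error $\varepsilon$ takes $\widetilde O(d^2/\varepsilon^2)$ episodes [ZZG23]. Estimation for all policies in total variation is studied in [CMB22]. Adding such errors over $T$ episodes gives $N$ of order $T^2$, whereas our bounds are linear in $T$ up to logarithms.

*Nash regret.* The dimension gap left in [SPB23] was closed, for sub-Gaussian rewards, in [SPC26].

*Borrowed tools.* We use likelihood confidence sets [LNSJ23], value-targeted regression [AJS+20], the median of means [LM19], and hypercube lower bounds in the tradition of [DHK08]. Our self-calibrating weights are relatives of online Lewis weights [WY23] and of uncertainty-weighted regression [ZG22, ZHZ+23].

## 2 Problem Formulation and Preliminaries

Write $[m]=\{1,\dots,m\}$ and $\|a\|_V^2=a^\top Va$. Logarithms are natural, and implicit constants are absolute.

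A *linear model* has a finite arm set $\mathcal X$, a finite outcome set $\mathcal Y$, and known features $\phi(x,y)\in\mathbb R^d$. Let $\Theta$ be the set of $\theta$ for which $P_\theta(y|x)=\langle\phi(x,y),\theta\rangle$ is a distribution for every $x$. Pulling $x$ returns $y$ with probability $\mu(x,y)=P_{\theta^*}(y|x)$, where $\theta^*\in\Theta$ is unknown. A Bernoulli linear bandit with $\mathcal X\subset\mathbb R^d$ is a linear model of dimension $d+1$: take $\phi(x,1)=(x,0)$ and $\phi(x,0)=(-x,1)$.

A *linear mixture MDP* is a linear model with $\mathcal X=\mathcal S\times\mathcal A$ and $\mathcal Y=\mathcal S$, accessed only through episodes. An episode starts from a fixed state and makes $H$ transitions, from pairs $x_1,\dots,x_H$. Rewards, if any, are part of the state. A policy $\pi$ is deterministic and may depend on the history. Its trajectory law is $P^\pi_\theta$, and $\mathbb E^\pi$ denotes expectation under $P^\pi_{\theta^*}$.

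A *round* is a pull or an episode. Algorithms may be adaptive and randomized.

**Definition.** Let $\delta\in(0,1/2]$. An algorithm, called the trial, is *$(T,\delta)$-universal* if every $T$-round algorithm $\mathsf A$ has a randomized map $S_{\mathsf A}$ with the following property. For every $\theta^*\in\Theta$, the law of $S_{\mathsf A}(\text{data of the trial})$ is within total variation distance $\delta$ of the law of the transcript of $\mathsf A$.

In particular, any decision based on $\mathsf A$ can be made from the trial instead. On every instance, its success probability drops by at most $\delta$.

### 2.1 Hellinger Distance

For nonnegative vectors, let $\mathsf h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$. For distributions $p,q$ and any function $U$ with values in $[0,1]$,
$$\mathrm{TV}(p,q)\le\mathsf h(p,q),\qquad \big|\sqrt{\mathbb E_pU}-\sqrt{\mathbb E_qU}\big|\le\mathsf h(p,q).\tag{1}$$
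The next lemma is a truncated form of a known chain rule [Jay09, FHQR24]. It is proved in Appendix A.

**Lemma 1.** Let $P,Q$ be laws of a finite sequence of finitely valued variables. Let $h_i^2$ be the squared Hellinger distance between their conditional laws at step $i$. Then $\mathsf h^2(P,Q)\le26\,\mathbb E_P\min\{1,\sum_ih_i^2\}$.

**Lemma 2.** Suppose a trial outputs an estimate $\widehat P_x$ of the outcome law $P_x$ of each arm. Suppose that, for each $\theta^*$, some event $\mathcal E$ of probability at least $1-\delta/2$ satisfies
$$\mathbb E\big[1_{\mathcal E}\,\mathsf h^2(\widehat P_x,P_x)\big]\le\frac{\delta^2}{104T}\quad\text{for every }x.$$
Then the trial is $(T,\delta)$-universal. The same holds in an MDP, with policies as arms and trajectories as outcomes.

*Proof.* Let $S_{\mathsf A}$ run $\mathsf A$ against $\widehat P$. Fix the internal randomness of $\mathsf A$, and let $n_x$ be its expected number of pulls of $x$ under $\theta^*$. These numbers sum to $T$ and do not depend on the data.

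Given the data, Lemma 1 bounds the squared Hellinger distance between the two transcript laws by $26\sum_xn_x\mathsf h^2(\widehat P_x,P_x)$. By (1), convexity of total variation and Jensen's inequality, the error is at most $\delta/2+\sqrt{26\delta^2/104}=\delta$. ∎

### 2.2 Spanners and Optimal Design

We first change coordinates using a barycentric spanner [AK08]. Decreasing $d$ if necessary, assume that the compact set of kernels $\{P_\theta:\theta\in\Theta\}$ spans a space of dimension $d$. Choose kernels $P_1,\dots,P_d$ in this set with the largest absolute determinant. By Cramer's rule, every kernel in the set is a combination of these with coefficients in $[-1,1]$.

We may therefore take $\phi(x,y)=(P_i(y|x))_{i\le d}$. The features then span $\mathbb R^d$. With $\omega(x,y)=\|\phi(x,y)\|_1$, we have
$$\Theta\subseteq[-1,1]^d,\qquad\mu\le\omega,\qquad\sum_y\omega(x,y)=d.\tag{2}$$
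Pairs with $\phi(x,y)=0$ never occur and are omitted from all sums.

For positive weights $w(x,y)$, define
$$I_w(x)=\sum_y\frac{\phi(x,y)\phi(x,y)^\top}{w(x,y)}.$$

**Lemma 3 (Kiefer–Wolfowitz).** Let the distribution $\lambda$ on $\mathcal X$ maximize $\log\det V$, where $V=\sum_x\lambda_xI_w(x)$. Then $\mathrm{tr}(V^{-1}I_w(x))\le d$ for every $x$.

Indeed, $\mathrm{tr}(V^{-1}I_w(x))-d$ is the derivative of the objective toward the point mass at $x$.

## 3 Our Algorithm UniTrial and Main Results

Let $L=\min\{d,\log(|\mathcal X||\mathcal Y|)\}+\log(8/\delta)$. Let $g=\lceil C_0L\rceil$, where $C_0$ is the constant in Lemma 5 below.

For a vector $\widehat\theta$, its *fitted kernel* $\widehat P(\cdot|x)$ is proportional to $\max\{\langle\phi(x,\cdot),\widehat\theta\rangle,0\}$. It is arbitrary if this vector vanishes.

> **Algorithm 1: Sample$(w)$**
> 1. Compute $\lambda$ and $V$ as in Lemma 3.
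> 2. Pull $x\sim\lambda$, observe $y$, and return $Z=V^{-1}\phi(x,y)/w(x,y)$.

> **Algorithm 2: UniTrial$(N,\delta)$**
>
> Set $w_0=\omega$ and $B=\max\{0,\lfloor\log_2(N/(8g))\rfloor\}$.
>
> *Part I.* For $b=1,\dots,B$:
> 1. Form $(B-b+1)g$ averages $W_i$, each of $2^b$ calls to Sample$(w_{b-1})$. Let $V$ be the matrix used.
> 2. For each pair $(x,y)$, with $\phi=\phi(x,y)$, set
> $$w_b(x,y)=\max\{\mathrm{median}_i\langle\phi,W_i\rangle,\,0\}+3\cdot2^{-b/2}\|\phi\|_{V^{-1}}.$$
>
> *Part II.* Average $\lceil N/2\rceil$ calls to Sample$(w_B)$, and output the fitted kernel of the average.

If $w\ge\mu$, then direct computation and Lemma 3 give, for every $x$,
$$\mathbb EZ=\theta^*,\qquad\mathbb EZZ^\top\preceq V^{-1},\qquad\sum_y\frac{\|\phi(x,y)\|^2_{V^{-1}}}{w(x,y)}\le d.\tag{3}$$

### 3.1 Part I: Learning the Noise Levels

For positive weights $w\ge\mu$, define the *slack*
$$\mathrm{sl}_w(x)=\sum_y\frac{(w(x,y)-\mu(x,y))^2}{w(x,y)}.$$
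The next lemma is the source of the geometric mean.

**Lemma 4.** Fix an arm $x$ and positive weights $w\ge\mu$.

(a) If $a_y\ge0$ and $\sum_ya_y^2/w(x,y)\le\gamma$, then
$$\sum_y\min\{a_y,\ a_y^2/\mu(x,y)\}\le2\gamma+2\sqrt{\gamma\,\mathrm{sl}_w(x)}.$$
Here the minimum is read as $a_y$ when $\mu(x,y)=0$.

(b) If a random vector $\widehat\theta$ satisfies $\sum_y\mathbb E\langle\phi(x,y),\widehat\theta-\theta^*\rangle^2/w(x,y)\le\gamma$, then its fitted kernel satisfies
$$\mathbb E\,\mathsf h^2\big(\widehat P(\cdot|x),\mu(x,\cdot)\big)\le8\gamma+8\sqrt{\gamma\,\mathrm{sl}_w(x)}.$$

*Proof.* (a) Outcomes with $\mu\ge w/2$ contribute at most $2\gamma$. Every other outcome has $w\le4(w-\mu)^2/w$, so these outcomes have total weight at most $4\,\mathrm{sl}_w(x)$. By Cauchy–Schwarz, their $a_y$ sum to at most $2\sqrt{\gamma\,\mathrm{sl}_w(x)}$.

(b) Let $\widehat\mu=\max\{\langle\phi,\widehat\theta\rangle,0\}$ and $a_y^2=\mathbb E\langle\phi,\widehat\theta-\theta^*\rangle^2$. Since
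$$(\sqrt{\widehat\mu}-\sqrt\mu)^2\le\min\{|\widehat\mu-\mu|,\ (\widehat\mu-\mu)^2/\mu\},$$
part (a) bounds $\mathbb E\,\mathsf h^2(\widehat\mu,\mu)$. Normalizing a vector at most doubles its distance from a unit vector, so passing to $\widehat P$ costs a factor of $4$. This also holds when $\widehat\mu=0$, since then $\mathsf h^2(\widehat\mu,\mu)=1$. ∎

We use a standard median-of-means bound, proved in Appendix A.

**Lemma 5.** Let $W_1,\dots,W_n\in\mathbb R^d$ be i.i.d., with mean $\theta^*$ and covariance at most $\Sigma$. Let $\Phi\subset\mathbb R^d$ be finite. There is an absolute constant $C_0$ such that, if $n\ge C_0(\min\{d,\log|\Phi|\}+\log(2/\eta))$, then with probability at least $1-\eta$,
$$|\mathrm{median}_i\langle\phi,W_i\rangle-\langle\phi,\theta^*\rangle|\le3\|\phi\|_\Sigma\quad\text{for all }\phi\in\Phi.$$

**Lemma 6.** Part I uses at most $N/2$ pulls. With probability at least $1-\delta/2$, we have $w_B\ge\mu$ and $\max_x\mathrm{sl}_{w_B}(x)=O(dL/N)$.

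*Proof.* If $B\ge1$, the number of pulls is $g\sum_b(B-b+1)2^b\le4g2^B\le N/2$.

Put $\gamma_b=36d2^{-b}$. We show by induction that $w_b\ge\mu$ and $\mathrm{sl}_{w_b}\le12\gamma_b$. For $b=0$ this follows from (2).

Assume the claim for $b-1$. By (3), Lemma 5 applies to phase $b$ with $\Sigma=2^{-b}V^{-1}$ and $\eta=\delta2^{-(B-b+2)}$. When its conclusion holds, $a=w_b-\mu$ satisfies
$$0\le a\le6\cdot2^{-b/2}\|\phi\|_{V^{-1}}.$$
Hence $\sum_ya^2/w_{b-1}\le\gamma_b$, by (3). Since $a^2/w_b\le\min\{a,a^2/\mu\}$, Lemma 4(a) gives
$$\mathrm{sl}_{w_b}\le2\gamma_b+2\sqrt{\gamma_b\cdot24\gamma_b}\le12\gamma_b.$$
The failure probabilities sum to at most $\delta/2$. Finally, $2^B\ge N/(16g)$, so $\gamma_B=O(dL/N)$. ∎

### 3.2 Part II and the Main Result

Part I pays a factor $L$ to be correct on all arms at once. Part II needs to be accurate only at each fixed arm, so it does not pay this factor again.

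**Theorem 1.** In every linear model, UniTrial is $(T,\delta)$-universal with
$$N=O\big(dT\sqrt L/\delta^2\big)$$
pulls. There is also a nonadaptive $(T,\delta)$-universal trial with $O(d|\mathcal Y|T^2/\delta^4)$ pulls.

*Proof.* Condition on any outcome of Part I for which Lemma 6 holds. By (3), Lemma 4(b) applies to Part II with $\gamma=2d/N$. Thus, for every $x$,
$$\mathbb E\,\mathsf h^2\big(\widehat P(\cdot|x),\mu(x,\cdot)\big)=O\Big(\frac dN+\sqrt{\frac dN\cdot\frac{dL}N}\Big)=O\Big(\frac{d\sqrt L}N\Big).$$
Lemma 2 gives the first claim.

For the second claim, run only Part II, with $w\equiv1$. The slack is at most $|\mathcal Y|$, so the risk is $O(d/N+\sqrt{d|\mathcal Y|/N})$. Apply Lemma 2 again. ∎

For Bernoulli rewards and constant $\delta$, the smaller of these two bounds is optimal.

**Theorem 2.** For all $d\ge3$ and $K\ge d^2$, there is a set of at most $K$ arms in $\mathbb R^d$ with the following property. For every $T\ge1$, each $(T,1/20)$-universal trial for the Bernoulli linear bandit on this set uses
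$$N=\Omega\big(dT\min\{T,\sqrt d,\sqrt{\log K}\}\big)$$
pulls. This holds even if universality is required only against algorithms that pull a single arm $T$ times.

The proof is in Appendix C. The arm set does not depend on $T$, so the gap from the Gaussian price persists as $T\to\infty$. The hard parameters approach the boundary of $\Theta$, which is why asymptotics at a fixed interior parameter do not reveal it.

## 4 Extension to Linear Mixture MDPs

### 4.1 Confidence Sets and a Bound for All Horizons

Consider any algorithm that plays policies $\pi_1,\dots,\pi_N$. Let $x_{n,j}$ be the $j$th pair of episode $n$. Let $\mathcal L_n(\theta)$ be the log-likelihood of the transitions before episode $n$. Set
$$\beta=2d\log(2dHN)+2\log(2/\delta)+2,$$
$$\mathcal C_0=\Theta,\qquad\mathcal C_n=\{\theta\in\mathcal C_{n-1}:\mathcal L_n(\theta)\ge\max_\Theta\mathcal L_n-\beta\}.$$
Let $u_n(x,y)$ and $\ell_n(x,y)$ be the largest and smallest values of $P_\theta(y|x)$ over $\mathcal C_n$. Define
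$$e_n(x)=\sum_y\frac{(u_n(x,y)-\ell_n(x,y))^2}{u_n(x,y)},$$
with $0/0=0$. This quantity is nonincreasing in $n$. If $\mathcal C_n$ is empty, set $e_n=0$, and let the algorithms below continue arbitrarily.

**Lemma 7.** There is $\Gamma=O(d^2\log^2(2dHN/\delta))$ such that, with probability at least $1-\delta$, we have $\theta^*\in\mathcal C_N$ and
$$\sum_n\min\Big\{d,\sum_je_n(x_{n,j})\Big\}\le\Gamma,\qquad\sum_n\max_{\theta\in\mathcal C_n}\mathsf h^2(P^{\pi_n}_\theta,P^{\pi_n}_{\theta^*})\le\Gamma.$$

The proof is in Appendix B.

**Theorem 3.** In every linear mixture MDP, there is an $N$-episode algorithm whose output $\widehat\theta$ satisfies, with probability at least $1-\delta$,
$$\max_\pi\mathsf h^2(P^\pi_{\widehat\theta},P^\pi_{\theta^*})=O\big(d^2\log^2(2dHN/\delta)/N\big).$$
Consequently, there is a $(T,\delta)$-universal trial with $O(\delta^{-2}d^2T\log^2(2dHT/\delta))$ episodes.

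*Proof.* In episode $n$, play a policy attaining
$$\rho_n=\max_\pi\max_{\theta,\theta'\in\mathcal C_n}\mathsf h^2(P^\pi_\theta,P^\pi_{\theta'}).$$
Output any $\widehat\theta\in\mathcal C_N$. The $\rho_n$ are nonincreasing, so Lemma 7 and the triangle inequality give $N\rho_N\le4\Gamma$. Both $\widehat\theta$ and $\theta^*$ lie in $\mathcal C_N$, which proves the first claim. For the second, use confidence parameter $\delta/2$ and Lemma 2. ∎

The same lemma gives a guarantee for enrolled agents. Let $U$ be a known utility on trajectories, with values in $[0,1]$, and let $v^*=\max_\pi\mathbb E^\pi U$. Let $m_t$ be the expected utility in episode $t$. As in [SPB23], the Nash regret is $v^*-(\prod_tm_t)^{1/T}$.

**Corollary 8.** If $|\mathcal A|\ge2$ and $T\ge2$, some algorithm has Nash regret $\widetilde O\big(d\sqrt{v^*/T}+d^2H\log|\mathcal A|/T\big)$.

*Proof.* Assume $v^*>0$. With probability $1/T$, play uniformly random actions throughout. This ensures that $\log(v^*/m_t)\le D:=\log(T|\mathcal A|^H)$.

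Otherwise, in episode $t$, maximize expected utility jointly over $\pi$ and $\theta\in\mathcal C_t$, with $N=T$ and $\delta=1/T$. Put $z_t=1-\sqrt{m_t/v^*}$. Optimism, (1), Lemma 7 and Jensen's inequality give $v^*\sum_tz_t^2\le\Gamma+2$.

Treating $z_t\le1/2$ and $z_t>1/2$ separately, we get $\log(v^*/m_t)\le4z_t+4Dz_t^2$. So the Nash regret is at most
$$\frac{v^*}T\sum_t\log\frac{v^*}{m_t}\le4\sqrt{\frac{v^*(\Gamma+2)}T}+\frac{4D(\Gamma+2)}T.\qquad∎$$

### 4.2 The Dependence on the Horizon

To go below $d^2$, the trial must navigate before it can identify near-optimal policies. The next lemma, proved in Appendix B, does this.

**Lemma 9.** Fix a step $i\in[H]$ and $\eta\in(0,1/2]$. Put $\Lambda=\log(2dHN/\eta)$, and let a budget $G=O(d^{3/2}\Lambda^2)$ be given. Before each episode $n\le N$, a function $F_n:\mathcal X\to[0,1]$, determined by the past, is revealed.

There is an algorithm that reads only these functions and the first $i-1$ transitions of each episode, with the following guarantee. With probability at least $1-\eta$, either $\sum_nF_n(x_{n,i})>G$ or
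$$\sum_n\max_\pi\mathbb E^\pi F_n(x_i)=O\big(H^3\eta^{-2}\Lambda^2d^{2-2^{-H}}\big).$$

> **Algorithm 3: UniTrial for MDPs**
>
> Set $\eta=\delta/(6H)$. For each step $i\in[H]$, do the following with fresh data.
>
> *Part I.* Run the algorithm of Lemma 9 for $N$ episodes with $F_n=\min\{1,e_n/\sqrt d\}$. Here $e_n$ uses confidence parameter $\eta$. Set $w=u_N+\omega/(dN)$.
>
> *Part II.* Run it afresh for $N$ episodes with
> $$F'_n(x)=\min\{1,\sqrt d\ \mathrm{tr}(V_{n-1}^{-1}I_w(x))\},\qquad V_n=\frac Id+\sum_{m\le n}I_w(x_{m,i}).$$
> Let $y_n$ be the outcome at step $i$ of episode $n$. Let $\widehat P_i$ be the fitted kernel of
> $$\widehat\theta=V_N^{-1}\sum_n\frac{\phi(x_{n,i},y_n)}{w(x_{n,i},y_n)}.$$
>
> Output the MDP that uses $\widehat P_i$ at step $i$.

**Theorem 4.** In every linear mixture MDP, Algorithm 3 is $(T,\delta)$-universal with a total of
$$O\big(H^7\delta^{-4}\,d^{2-2^{-H}}\,T\log^2(2dHT/\delta)\big)$$
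episodes.

If $2^H\ge\log_2d$, then $d^2\le2d^{2-2^{-H}}$ and Theorem 3 applies. Otherwise $H^7$ is polylogarithmic in $d$. So for constant $\delta$, the two theorems give $\widetilde O(d^{2-2^{-H}}T)$ for every horizon.

*Proof.* Fix $i$. We first check the budgets. In Part I, Lemma 7 gives $\sum_nF_n(x_{n,i})\le\Gamma/\sqrt d$. In Part II, (2) gives $\mathrm{tr}\,I_w(x)\le d^2N$. Hence Lemma 10 (Appendix B) gives
$$\sum_nF'_n(x_{n,i})\le2d^{3/2}\log(1+d^2N^2).$$

Both sequences of functions are nonincreasing in $n$. So, with probability at least $1-3\eta$, we have $\theta^*\in\mathcal C_N$ and
$$\max_\pi\mathbb E^\pi\big[F_N(x_i)+F'_N(x_i)\big]=O\big(H^3\eta^{-2}\Lambda^2d^{2-2^{-H}}/N\big).\tag{4}$$
Call this event $\mathcal E_i$. It is determined by Part I and the pairs $x_{n,i}$ of Part II. Condition on these, and assume $\mathcal E_i$.

The outcomes $y_n$ were never used to choose the pairs, so they are conditionally independent with their true laws. As $w\ge\mu$, the covariance of $\widehat\theta$ is at most $V_N^{-1}$. Its bias in direction $\phi$ is at most $\|\phi\|_{V_N^{-1}}\|\theta^*\|_{I/d}\le\|\phi\|_{V_N^{-1}}$. Thus Lemma 4(b) applies with $\gamma=2\,\mathrm{tr}(V_N^{-1}I_w(x))$.

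The inequality $(a+b)^2/(c+b)\le a^2/c+b$ gives $\mathrm{sl}_w(x)\le e_N(x)+1/N$. Using $2\sqrt{\gamma\,\mathrm{sl}}\le\sqrt d\,\gamma+\mathrm{sl}/\sqrt d$ and $\mathsf h^2\le2$, we obtain the conditional bound
$$\mathbb E\,\mathsf h^2\big(\widehat P_i(\cdot|x),\mu(x,\cdot)\big)=O\big(F_N(x)+F'_N(x)+1/N\big).$$

Now let $\mathcal E=\bigcap_i\mathcal E_i$, which has probability at least $1-\delta/2$. By Lemma 1 and (4), every policy satisfies
$$\mathbb E\big[1_{\mathcal E}\,\mathsf h^2(\widehat P^\pi,P^\pi_{\theta^*})\big]=O\big(H^6\delta^{-2}\Lambda^2d^{2-2^{-H}}/N\big).$$
The algorithm uses $2HN$ episodes, so Lemma 2 completes the proof. ∎

The exponent must indeed approach $2$ geometrically.

**Theorem 5.** For all sufficiently large $d$ and all $H\ge3$, there is a linear mixture MDP of dimension at most $d$ with the following property. For every $T\ge1$, each $(T,1/20)$-universal trial uses $\Omega(d^{2-2(4/5)^{H-2}}T)$ episodes.

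The proof is in Appendix C. A horizon of order $\log\log d$ thus forces price $\Omega(d^2)$. The extra cost comes from navigation: with direct access to every state–action pair, Theorem 1 needs only $O(d^{3/2}HT)$ transitions.

## 5 Conclusion and Future Work

For Bernoulli linear bandits, the worst-case price of a universal trial is of order $d^{3/2}$ when there are many arms and $T\ge\sqrt d$. In linear mixture MDPs, it rises to $d^2$, up to logarithmic factors, as the horizon grows.

Three questions remain open:

- the exact exponent for each fixed $H\ge2$;
- the optimal dependence on $\delta$;
- computationally efficient trials for large arm sets and state spaces, since our results concern only the number of rounds.

## A Proof of the Chain Rule and the Concentration Bound

**Proof of Lemma 1.** Let $\varepsilon=\mathbb E_P\min\{1,\sum_ih_i^2\}$. Define a law $Q'$ that follows the kernel of $Q$ at step $i$ if $h_1^2+\dots+h_i^2\le1$, and the kernel of $P$ otherwise.

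Over the steps of the first kind, let $\Sigma=\sum h_i^2$ and $A=\prod(1-h_i^2/2)$. Then $\Sigma\le1$ and $\mathbb E_P\Sigma\le\varepsilon$. Also $A\ge1-\Sigma/2$, so $1/A-1\le\Sigma$.

Let $R=\sqrt{Q'/P}$ on the support of $P$. At a step of the first kind, the corresponding factor of $R$ has conditional mean $1-h_i^2/2$. Hence $\mathbb E_P[R/A]=1$.

Write $h=\mathsf h(P,Q')$, so that $\mathbb E_P(R-1)^2\le h^2$. By Cauchy–Schwarz,
$$h^2=2-2\,\mathbb E_PR=2\,\mathbb E_P[R(1/A-1)]\le2\,\mathbb E_P[R\Sigma]\le2\varepsilon+2h\sqrt\varepsilon.$$
Thus $h\le3\sqrt\varepsilon$.

Let $E=\{\sum_ih_i^2>1\}$, so that $P(E)\le\varepsilon$. The laws $Q$ and $Q'$ agree outside $E$. By (1), $Q(E)=Q'(E)\le16\varepsilon$. Therefore $\mathsf h^2(P,Q)\le h^2+P(E)+Q(E)\le26\varepsilon$. ∎

**Proof of Lemma 5.** By Chebyshev's inequality, each of the $2|\Phi|$ halfspaces $\{W:\pm\langle\phi,W-\theta^*\rangle>3\|\phi\|_\Sigma\}$ has probability at most $1/9$. It suffices that each contains fewer than half of the $W_i$.

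When $\log|\Phi|\le d$, this follows from Hoeffding's inequality and a union bound. Otherwise, use the uniform law for halfspaces in $\mathbb R^d$: with probability at least $1-\eta$, all empirical frequencies are within $O(\sqrt{(d+\log(2/\eta))/n})$ of their probabilities. This is [Ver18, Theorem 8.3.23] combined with the bounded differences inequality. ∎

## B Analysis for Linear Mixture MDPs

**Lemma 10.** Let $I/d=V_0\preceq V_1\preceq\dots\preceq V_N$, and put $t_n=\mathrm{tr}(V_{n-1}^{-1}(V_n-V_{n-1}))$. Then
$$\sum_n\min\{1,t_n\}\le2d\log\mathrm{tr}V_N.$$
Suppose further that each $V_n-V_{n-1}$ is a sum of terms $\psi\psi^\top/c$ with $c\ge\|\psi\|_{V_{n-1}^{-1}}$. If the norms $\|\psi\|_2$ of all these terms sum to at most $M$, then the bound is at most $4d\log(1+M)$.

*Proof.* We have $\min\{1,t_n\}\le2\log(1+t_n)\le2\log(\det V_n/\det V_{n-1})$. By AM–GM, $\det V_N/\det V_0\le(\mathrm{tr}V_N)^d$. This proves the first claim.

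For the second, each term has trace at most $\|\psi\|_2\sqrt{\mathrm{tr}V_{n-1}}$. So $\sqrt{\mathrm{tr}V_n}$ starts at $1$ and grows by at most $M$ in total. ∎

**Proof of Lemma 7.**

*Step 1: likelihood.* Let $M=HN$. Split $[-1,1]^d$ into $(2dM)^d$ cubes of side $1/(dM)$. For a cube that meets $\Theta$, let $q$ be the pointwise supremum of $P_\theta$ over the intersection. By (2), each $\theta$ in the intersection satisfies $P_\theta\le q\le P_\theta+\omega/(dM)$. So at every $x$, the mass of $q$ is at most $1+1/M$, and $\mathsf h^2(q,P_\theta)\le1/M$.

At every $x$,
$$\sum_y\sqrt{q\mu}\le\exp\Big(\frac1{2M}-\frac{\mathsf h^2(q,\mu)}2\Big).$$
So the product, over observed transitions, of $\sqrt{q/\mu}\,\exp(\mathsf h^2(q,\mu)/2-1/(2M))$ is a nonnegative supermartingale.

Apply Ville's inequality and a union bound over cubes, and use $\mathsf h^2(P_\theta,\mu)\le2\mathsf h^2(q,\mu)+2/M$. With probability at least $1-\delta/2$, for all $n$ and $\theta$,
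$$\mathcal L_n(\theta)-\mathcal L_n(\theta^*)+\tfrac12D_n(\theta)\le\beta,$$
where
$$D_n(\theta)=\sum_{m<n}\sum_j\mathsf h^2\big(P_\theta(\cdot|x_{m,j}),\mu(x_{m,j},\cdot)\big).$$
On this event, $\theta^*\in\mathcal C_n$, and $D_n(\theta)\le4\beta$ for all $\theta\in\mathcal C_n$.

*Step 2: an enclosing ellipsoid.* Let $r^2=4+16\beta$ and $V_0=I/d$. For the analysis only, define
$$\tau_n(x,y)=r\|\phi(x,y)\|_{V_{n-1}^{-1}},\qquad V_n=V_{n-1}+\sum_jI_{\mu+\tau_n}(x_{n,j}).$$
Take $\theta\in\mathcal C_n$, and put $\Delta=\theta-\theta^*$ and $R=\|\Delta\|_{V_{n-1}}$. We claim that $R\le r$.

Suppose $R>r$. For a term from episode $m<n$, put $a=|\langle\phi,\Delta\rangle|$. Since $V_{m-1}\preceq V_{n-1}$, we have $a\le(R/r)\tau_m$. Hence
$$\frac{a^2}{\mu+\tau_m}\le\frac Rr\cdot\frac{a^2}{\mu+a}\le\frac{4R}r\big(\sqrt{P_\theta}-\sqrt\mu\big)^2.$$
Sum over all terms and use $\|\Delta\|^2_{V_0}\le4$. This gives $R^2\le4+16\beta R/r\le rR$, a contradiction.

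*Step 3: summation.* By Step 2, $u_n-\ell_n\le2\tau_n$. Also $u_n\ge\mu$ and $u_n\ge u_n-\ell_n$. Therefore
$$\frac{(u_n-\ell_n)^2}{u_n}\le\min\Big\{2\tau_n,\frac{4\tau_n^2}\mu\Big\}\le\frac{8\tau_n^2}{\mu+\tau_n}.$$
In the notation of Lemma 10, this gives $\sum_je_n(x_{n,j})\le8r^2t_n$. Since $r^2\ge d$, the first sum in Lemma 7 is at most $32r^2d\log(1+dHN)$.

For the second sum, let $X_n=\min\{1,\sum_je_n(x_{n,j})\}$. Let $\bar X_n$ be its conditional mean, given the past and $\pi_n$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum_n(\bar X_n/2-X_n))$ is a supermartingale. So with probability at least $1-\delta/2$,
$$\sum_n\bar X_n\le2\sum_nX_n+2\log(2/\delta).$$
Two kernels in $\mathcal C_n$ have squared Hellinger distance at most $e_n(x)$ at $x$. By Lemma 1, the $n$th term of the second sum is at most $26\bar X_n$. ∎

**Proof of Lemma 9.** Set $G_i=G+1$. For $j=i-1,\dots,1$, set
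$$r_j^2=4\sqrt{HG_{j+1}/\eta},\qquad G_j=G_{j+1}+8d\Lambda r_j^2.$$

*The algorithm.* For each $j<i$, maintain a matrix $V_j$, initially $I/d$, and a vector $b_j$, initially $0$. In episode $n$, set $Q_i=F_n$ and write $v_j(s)=\max_aQ_j(s,a)$. For $j=i-1,\dots,1$, define
$$\psi_j(x)=\sum_y\phi(x,y)v_{j+1}(y),\qquad\tau_j(x)=r_j\|\psi_j(x)\|_{V_j^{-1}}.$$
Let $Q_j(x)$ be $\langle\psi_j(x),V_j^{-1}b_j\rangle+\tau_j(x)$, clipped to $[0,1]$.

Act greedily with respect to the $Q_j$ up to step $i$, and arbitrarily afterwards. Let $s_j$ be the states visited. For each $j<i$, evaluate $\psi=\psi_j$ and $\tau=\tau_j$ at the visited pair. If $\psi\ne0$, add $\psi\psi^\top/\tau$ to $V_j$ and add $\psi\,v_{j+1}(s_{j+1})/\tau$ to $b_j$.

*Stopping.* Let $S_j$ be the running sum of the noise terms $\psi\,(v_{j+1}(s_{j+1})-\langle\psi,\theta^*\rangle)/\tau$. Then
$$\|V_j^{-1}b_j-\theta^*\|_{V_j}\le\|S_j\|_{V_j^{-1}}+1.$$
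Let $\nu$ be the first episode after which either some $\|S_j\|_{V_j^{-1}}$ exceeds $r_j/2$, or the running sum of $F_n(x_{n,i})$ exceeds $G$. Set $\nu=N$ if neither happens.

Since $r_j\ge2$, in every episode $n\le\nu$ and for all $x$,
$$\langle\psi_j(x),\theta^*\rangle\le Q_j(x)\le\langle\psi_j(x),\theta^*\rangle+2\min\{1,\tau_j(x)\}.\tag{5}$$
By backward induction, $v_1(s_1)\ge\max_\pi\mathbb E^\pi F_n(x_i)$ in these episodes.

*Budgets.* Let $A_j=\mathbb E\sum_{n\le\nu}v_j(s_j)$. Then $A_i\le G_i$. For the matrices $V_j$, the quantity $t_n$ of Lemma 10 equals $\tau/r_j^2$, and $\|\psi\|_2\le d$. So $\sum_n\min\{1,\tau\}\le4d\Lambda r_j^2$. By (5),
$$A_j\le A_{j+1}+8d\Lambda r_j^2,$$
and hence $A_j\le G_j$ for all $j$.

*Failure probability.* Each increment of $S_j$ has conditional mean zero. Measured in the norm of $V_j^{-1}$ before the update, the vector $\psi/\tau$ has length $1/r_j$. The conditional variance of $v_{j+1}(s_{j+1})\in[0,1]$ is at most its conditional mean. Updating $V_j$ only decreases the norm.

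It follows that, after episode $\nu$, $\mathbb E\|S_j\|^2_{V_j^{-1}}\le G_{j+1}/r_j^2$. By Markov's inequality, some $\|S_j\|_{V_j^{-1}}$ then exceeds $r_j/2$ with probability at most $\sum_j4G_{j+1}/r_j^4\le\eta/4$.

Outside this event, either the budget $G$ is exceeded or $\nu=N$. By Markov's inequality again, $\sum_{n\le\nu}v_1(s_1)\le2G_1/\eta$ with probability at least $1-\eta/2$.

*The recursion.* Choose $\kappa=O(d\Lambda\sqrt{H/\eta})$ such that $G_i\le\kappa^2d^{-1/2}$ and $G_j\le G_{j+1}+\kappa\sqrt{G_{j+1}}$. Induction on $l$ gives
$$G_{i-l}\le(l+1)^2\kappa^2d^{-2^{-l-1}}.$$
Thus $G_1\le H^2\kappa^2d^{-2^{-H}}$, which proves the lemma. ∎

## C Proofs of the Lower Bounds

Both proofs use the same observation. If a trial is $(T,1/20)$-universal, then for any two parameters and any $T$-round algorithm $\mathsf A$,
$$\mathrm{TV}(\text{transcript laws of }\mathsf A)\le\mathrm{TV}(\text{data laws of the trial})+\tfrac1{10}.\tag{6}$$

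For strings $x,u\in[k]^m$, let $a(x,u)$ be the fraction of coordinates on which they agree. Call $x$ *typical* for $u$ if $a(x,u)\in[\frac1{2k},\frac3{2k}]$.

**Lemma 11.** Let $k\ge2$, and let $u$ be uniform on $[k]^m$. A procedure adaptively queries strings $x$ and receives independent coins of bias $f(a(x,u))$. Suppose that, on the typical interval, $f$ is $1$-Lipschitz with values in $[\frac1{4k},\frac34]$. If the expected number of queries is at most $t$, then the probability of ever making an atypical query is at most $60k\sqrt t/m$.

*Proof.* Let $E$ be the event that one of the first $q$ queries is atypical. Its probability does not depend on $f$ outside the typical interval. So, to bound it, we may extend $f$ by constants outside that interval. We may also fix the internal randomness and pad to exactly $q$ queries. Let $Y$ be the answers.

Changing one coordinate of $u$ changes each bias by at most $1/m$. The corresponding laws of $Y$ therefore have KL divergence at most $16kq/m^2$. Since the coordinates of $u$ are independent,
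$$I(u;Y)\le\sum_iI(u_i;Y\mid u_{-i})\le16kq/m.$$

Put $\lambda=m/(24k)$. If $u$ and $Y$ were independent, the Chernoff bound would give $E$ probability at most $2qe^{-2\lambda}$. The Donsker–Varadhan inequality, applied to $\lambda1_E$, gives
$$\lambda\,\mathbb P(E)\le16kq/m+2qe^{-\lambda}.$$
Using $e^{-\lambda}\le1/(e\lambda)$, we get $\mathbb P(E)\le900k^2q/m^2$.

The original procedure makes more than $q$ queries with probability at most $t/(q+1)$. Take $q=\lfloor m\sqrt t/(30k)\rfloor$ and add the two bounds. ∎

**Proof of Theorem 2.** Let
$$m=\max\Big\{1,\min\Big\{\Big\lfloor\frac{d-1}2\Big\rfloor,\Big\lfloor\frac{\log_2K}4\Big\rfloor\Big\}\Big\},\qquad J=\Big\lfloor\frac d{2m+1}\Big\rfloor.$$
Take $J$ disjoint blocks of $2m+1$ coordinates. For $i\in[J]$ and $x,z\in\{\pm1\}^m$, the arm $(i,x,z)$ equals $(1,x,z)$ on block $i$ and $0$ elsewhere. There are $J4^m\le K$ arms. Moreover, $Jm\ge d/6$ and $m=\Omega(\min\{d,\log K\})$.

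*The instances.* Put $s=\min\{T,\sqrt m\}$ and $p=s/T$. For $u_1,\dots,u_J,v\in\{\pm1\}^m$, a block $j$, and $\sigma\in\{-1,0,1\}$, give arm $(i,x,z)$ the mean
$$p\left[\frac{1-\langle x,u_i\rangle/m}4+\frac{1+\sigma1_{\{i=j\}}\langle z,v\rangle/m}{8s}\right].$$
This is linear in the arm and lies in $[0,3/4]$.

Consider the algorithm that pulls $(j,u_j,v)$ in all $T$ rounds. This arm has mean $0$ when $\sigma=-1$ and mean $1/(4T)$ when $\sigma=1$. The two transcript laws are at distance at least $1-e^{-1/4}>1/5$.

Suppose the trial has $N\le cJmsT$ pulls, for a small constant $c$. By (6), it suffices to find parameters for which its data laws under $\sigma=\pm1$ are within $1/10$.

Draw the $u_i$ and $v$ independently and uniformly. Generate each reward in two steps. The pull is *active* with probability $p$. An active pull returns a coin whose bias is the bracket above, and an inactive pull returns $0$. Include the activity flags in the data, which can only increase total variation.

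*The trial does not find $u_j$.* Under $\sigma=0$, the law of the data does not depend on $j$ or $v$. Choose a block $j$ whose expected number of active pulls under $\sigma=0$ is at most $pN/J\le cms^2$.

Treat these pulls as queries in Lemma 11, with $k=2$ and $f(a)=(1-a)/2+1/(8s)$. The flags and the other blocks are internal randomness. Under $\sigma=0$, one of these queries is atypical for $u_j$ with probability at most $120\sqrt{cms^2}/m\le120\sqrt c$.

*Without $u_j$, it does not detect $\sigma$.* Truncate the data just before the answer to the first atypical query. Before that point, the biases of all queries lie in $[1/8,5/8]$. So a query contributes at most $\langle z,v\rangle^2/(7s^2m^2)$ to the KL divergence of the $\sigma=0$ law from either other law. All other pulls contribute nothing.

Under $\sigma=0$, the vector $v$ is independent of the data, so $\mathbb E\langle z,v\rangle^2=m$. The average KL divergence is therefore at most $c/7$. By Pinsker's inequality, the truncated laws are within $\sqrt c$ on average.

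Undoing the truncation adds at most $120\sqrt c$. Hence the data laws under $\sigma=\pm1$ are within $242\sqrt c\le1/10$ on average, and so for some choice of the $u_i$ and $v$. Thus $N>cJmsT$, as claimed. ∎

**Proof of Theorem 5.** Let $G=\min\{H-2,\lceil\log_{5/4}\log d\rceil\}$. For $i\le G+1$, put $R_i=d^{2(4/5)^{G+1-i}}$. Then $R_{i+1}=R_i^{5/4}$ and $R_{G+1}=d^2$. For $i\le G$, put
$$k_i=\lceil24R_i^{1/4}\rceil,\qquad m_i=\lfloor d/(2^{i+1}k_i)\rfloor.$$
We have $k_i\le25R_i^{1/4}\le25d^{2/5}$, and $2^G$ is polylogarithmic in $d$. So for large $d$, we have $m_i\ge d/(2^{i+2}k_i)$.

*The MDP.* There is a start state, gates $1,\dots,G$, a vault, and three absorbing states: a sink, $+$ and $-$. An action lists one string $x^{(i)}\in[k_i]^{m_i}$ for each gate.

- The start state leads to gate $1$ with probability $p$, and otherwise to the sink.
- Gate $i$ has a hidden string $u_i$. With probability $a(x^{(i)},u_i)$ it leads to the next gate, or to the vault if $i=G$. Otherwise it leads to the sink.
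- The vault leads to the state $\sigma\in\{+,-\}$.

All transition probabilities are linear in $1$, $p$, the sign $\sigma$, and the one-hot encodings of the $u_i$. The dimension is $3+\sum_ik_im_i\le d$.

Take $p=1/T$. The algorithm that always plays $(u_1,\dots,u_G)$ sees $\sigma$ within $T$ episodes with probability at least $1-1/e$. The data laws of a trial under the two values of $\sigma$ differ by at most its probability of visiting the vault.

Suppose $N\le cTd^2/R_1$, for a small constant $c$. By (6), it suffices to show that, for independent uniform $u_i$, the trial visits the vault with probability at most $1/10$.

*The trial does not reach the vault.* Consider the modified MDP in which the passing probability of gate $i$ is clipped to $[\frac1{2k_i},\frac3{2k_i}]$. It agrees with the true MDP until an atypical string is played at some gate.

In the modified MDP, gate $i$ is passed with probability at most $1/(16R_i^{1/4})$. So the expected number of visits to gate $i$ is at most
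$$t_i=c\,16^{1-i}d^2/R_i,$$
and the expected number of visits to the vault is at most $t_{G+1}\le c$.

Apply Lemma 11 to gate $i$, treating the other gates as internal randomness. An atypical string is played there with probability at most
$$\frac{60k_i\sqrt{t_i}}{m_i}\le\frac{60\cdot2^{i+2}k_i^2\sqrt{t_i}}d\le6\cdot10^5\sqrt c\;2^{-i}.$$
In the true MDP, the vault is therefore visited with probability at most $c+6\cdot10^5\sqrt c\le1/10$.

Hence every $(T,1/20)$-universal trial has $N>cTd^2/R_1$. If $G=H-2$, then $R_1=d^{2(4/5)^{H-2}}$. Otherwise $R_1\le e^2$. The theorem follows in both cases. ∎
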